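\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Nb{\overline{\mathbb{N}}}
\def\N{\mathcal{N}}
\def\G{\mathcal{G}}
\def\B{\mathbf{B}}
\def\1{\mathbf{1}}
\def\pb{\bar p}

\begin{document}

\title{Conditional quantiles of the peak of a curve\\ censored by random outages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the distribution of the maximum of a random curve whose readings are erased by outages. The curve has an arbitrary law on an arbitrarily large grid. The outages form a Poisson family with arbitrary shapes and durations, and each reading survives with probability at least $p$. We prove that this dependent censoring reduces \emph{exactly} to independent erasures. The reason is a new representation of Poisson cover times as maxima of a random number of independent exponential variables. For every sample size $n$, the minimax risk is at most that of a binomial thinning problem, and it converges to that risk for every stationary outage law as the record gets longer. This risk is of order $n^{-1/2}$ if $p\ge1/2$ and of order $n^{-p/(2-2p)}(\log n)^{-1/2}$ if $p<1/2$. No complete curve is needed. We deduce a kernel estimator of the conditional quantiles of the peak given a functional covariate. It attains the minimax rate, applies to stationary ergodic data, and allows an unknown outage law when the outages are time intervals.
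\end{abstract}

\section{Introduction}

Kernel methods for predicting a scalar from a curve are described by Ferraty and Vieu (2006). La\"ib and Louani (2010) showed how to analyse them under ergodic rather than mixing assumptions. Chaouch and Khardani (2013) carried this analysis over to conditional quantiles of a right-censored response. Their purpose was to predict the daily peak electricity demand of a household whose smart meter sometimes stops transmitting.

That application raises a question which the right censorship model does not cover. The response is the maximum of a curve, and it is the curve that is censored. The largest reading received on an interrupted day comes from the same curve as the peak, so it is not an independent censoring variable. One does not even know whether it equals the peak. Complete days may be used on their own when they are frequent. If the meter fails and recovers repeatedly, however, the probability of a complete record is exponentially small in its length, and a narrow spike may be hidden in any gap. Can the law of the peak still be learned, and how does the answer depend on the duration of the outages?

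Work on partially observed functional data mostly concerns means, covariances and the reconstruction of missing parts; see Kraus (2015), Kneip and Liebl (2020) and Bastian and Kutta (2026). Limit laws for maxima of incomplete sequences are known under weak dependence conditions on the sequence itself (Mladenovi\'c and Piterbarg, 2006; Zheng and Tan, 2023). Multivariate product-limit estimators, such as that of Dabrowska (1988), need no such conditions. They rely on individuals whose components are all under observation together.

The closest results come from \emph{lossy population recovery}, introduced by Dvir et al.\ (2012). There, each bit of a random string is kept \emph{independently} with probability $p$, and one estimates the probability of the zero string. Dvir et al.\ noticed that a bounded unbiased estimator exists when $p\ge1/2$. Moitra and Saks (2013) obtained polynomial rates for every $p$. Polyanskiy, Suresh and Wu (2017) found the dimension-free minimax rate $n^{-\min\{1/2,\,p/(2-2p)\}}$ up to a logarithmic factor; see also De, O'Donnell and Servedio (2017) and Polyanskiy and Wu (2019). All these arguments use the fact that the number of surviving ones is binomial, which fails when losses come in bursts. One can sometimes restore independence by discarding readings, but the resulting exponent tends to zero as the bursts get longer (Section~\ref{S4}).

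In this paper we show that bursts cost nothing. For every Poisson outage mechanism, we attach to each set of readings a random \emph{effective size}, and we prove that the outages act on this size exactly by binomial thinning. The mechanism may be nonstationary and may have dependence of any range. The existence of the effective size is a statement about covering by random sets, a subject studied by Adler and Ross (2001), Falgas-Ravry, Larsson and Markstr\"om (2020) and Aldous (2022). To our knowledge, neither this statement nor any dimension-free rate for such outages was known.

Section~\ref{S2} defines the model and the estimator. Section~\ref{S3} states the reduction, the minimax results and a confidence band. Section~\ref{S4} works out the outage laws relevant to smart meters. The proofs are in Section~\ref{S5}, and two estimates on binomial thinning are proved in the Appendix.

\section{Notations and definitions}\label{S2}

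\subsection{Peaks under random outages}

Let $\T$ be a finite set of $D$ reading times, and let $Y:\T\to[0,1]$ be a random curve. Its peak and its exceedance sets are
\[
T=\max_{s\in\T}Y(s),\qquad E(y)=\{s\in\T:Y(s)>y\}.
\]
Thus $T\le y$ if and only if $E(y)=\emptyset$. The covariate $X$ takes values in a space with a measurable semi-metric $d$. For $\alpha\in(0,1)$ put
\[
F(y\mid x)=\P(T\le y\mid X=x),\qquad q_\alpha(x)=\inf\{y:F(y\mid x)\ge\alpha\}.
\]

An \emph{outage law} is a family $\nu=(\nu_a)$ of nonnegative numbers indexed by the nonempty sets $a\subset\T$. We regard it as a measure. Each outage $a$ occurs with probability $1-e^{-\nu_a}$, independently of the others, and then erases all the readings in $a$. Let $O$ be the set of readings that are not erased. Writing $B_S=\{a:a\cap S\ne\emptyset\}$ and $B_s=B_{\{s\}}$, we have
\begin{equation}\label{incl}
\P(S\subset O)=e^{-\nu(B_S)},\qquad S\subset\T .
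\end{equation}
This is the general form of a lost set that is infinitely divisible for unions and has no fixed point (Matheron, 1975).

Fix $p\in(0,1)$, and put $\pb=1-p$ and $\lambda=\log(1/p)$. We write $\nu\in\N(p)$ if $\nu(B_s)\le\lambda$ for all $s$, that is, if each reading is received with probability at least $p$. On day $i=1,\dots,n$ we observe $X_i$, the set $O_i$, and the restriction of $Y_i$ to $O_i$. In particular we observe $E_i(y)\cap O_i$ for all $y$. The individual outages are not observed.

Let $\Nb=\{0,1,\dots,\infty\}$. If $M$ has law $\mu$ on $\Nb$, then $\mu^p$ denotes the law of $\mathrm{Bin}(M,p)$, with $\mathrm{Bin}(\infty,p)=\infty$. We set $z^\infty=0$ for $0\le z<1$. If $\mu$ has generating function $G(z)$, then $\mu^p$ has generating function $G(\pb+pz)$.

\subsection{A nonparametric estimator of the conditional quantiles of the peak}

For $\nu\in\N(p)$ and $E\subset\T$, define real numbers $Q_E(k)$ by
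\begin{equation}\label{Phi}
\Phi_E(z)=\sum_{S\subset E}(-1)^{|S|}(1-z)^{\nu(B_S)/\lambda}=\sum_{k=0}^\infty Q_E(k)z^k,\qquad |z|<1 .
\end{equation}
If readings survive independently with probability $p$, then $\Phi_E(z)=z^{|E|}$. Theorem~\ref{red} will show that the $Q_E(k)$ are always probabilities.

For $m\ge1$ we define weights $g_m$ on $\Nb$, with $g_m(\infty)=0$. If $p\ge1/2$, we take the weights of Dvir et al.\ (2012),
\[
g_m(k)=(-\pb/p)^k .
\]
If $p<1/2$, put $\theta=1/(2p)-1>0$. Fix a real $C^\infty$ function $\chi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, such that
\begin{equation}\label{chi}
\int_\R e^{-u/2}(1-\chi(u))\,du=\int_\R e^{\theta u}\chi(u)\,du=0 .
\end{equation}
Such a function exists because $e^{-u/2}$ and $e^{\theta u}$ are linearly independent on $(0,1)$. With $L_k$ the $k$th Laguerre polynomial, set
\begin{equation}\label{g}
g_m(k)=\int_0^\infty\chi(u-A)\,e^{-u}L_k(u/p)\,du,\qquad A=2+\frac p{\pb}\log m .
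\end{equation}

As in Carbonez, Gy\"orfi and van der Meulen (1995), we replace the unobserved response by a synthetic one. Our substitute for $\1\{T_i\le y\}$ is
\[
W_{i,m}(y)=\sum_{k=0}^\infty g_m(k)\,Q_{E_i(y)\cap O_i}(k).
\]
For $p\ge1/2$ it does not depend on $m$, and it is the inverse-probability-weighted inclusion--exclusion sum
\begin{equation}\label{HT}
W_i(y)=\Phi_{E_i(y)\cap O_i}(-\pb/p)=\sum_{S\subset E_i(y)\cap O_i}\frac{(-1)^{|S|}}{\P(S\subset O)} .
\end{equation}

Given a kernel $K$ and a bandwidth $h>0$, let $\Delta_i=K(d(x,X_i)/h)$ and $K_n=\sum_{i=1}^n\Delta_i$. Let $\hat m$ be the smallest of $1,2,4,\dots$ that is at least $K_n$. With $0/0=0$, define
\begin{equation}\label{est}
\widehat F_n(y\mid x)=\frac1{K_n}\sum_{i=1}^n\Delta_iW_{i,\hat m}(y),\qquad
\widehat q_{n,\alpha}(x)=\operatorname*{arg\,min}_{y\in[0,1]}\int_0^y\bigl(\widehat F_n(u\mid x)-\alpha\bigr)\,du ,
\end{equation}
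where the smallest minimizer is taken. This is the check-loss definition of a quantile (Koenker and Bassett, 1978). It does not require $\widehat F_n$ to be monotone.

\section{Assumptions and main results}\label{S3}

The rates are expressed through the nonincreasing function $r$ equal to $1$ on $[0,1]$ and given for $m\ge1$ by
\[
r(m)=\begin{cases}m^{-1/2},&p\ge1/2,\\[2pt] m^{-p/(2\pb)}\,(\log em)^{-1/2},&p<1/2.\end{cases}
\]
The letters $c$ and $C$ denote positive constants depending only on $p$, $\alpha$ and the constants in the assumptions. \emph{They never depend on the grid or on the outage law.}

\subsection{Reduction to independent erasures}

\begin{theorem}\label{red}
Let $\nu\in\N(p)$ and $E\subset\T$.
\begin{itemize}
\item[(i)] We have $Q_E(k)\ge0$, $\sum_kQ_E(k)\le1$ and $Q_E(0)=\1\{E=\emptyset\}$. Placing the remaining mass at $\infty$ makes $Q_E$ a probability law on $\Nb$.
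\item[(ii)] If $E\subset E'$, then $Q_E$ is stochastically smaller than $Q_{E'}$.
\item[(iii)] Draw $O$ from the outage law, and then draw $N$ from $Q_{E\cap O}$. The law of $N$ is $(Q_E)^p$.
\end{itemize}
\end{theorem}

A variable $M$ with law $Q_E$ is the effective size of $E$. Suppose that each set $a$ arrives at the times of an independent Poisson process of rate $\nu_a$. By inclusion--exclusion, $E$ is covered at time $t$ with probability $\Phi_E(1-e^{-\lambda t})$. Part (i) therefore says the following: \emph{if every point is covered at rate at most $\lambda$, the cover time has the law of the maximum of a random number of independent exponential variables of rate $\lambda$.}

The effective size is not the cardinality of a subset of $E$. For example, let $E=\{1,2\}$ and give intensity $\lambda/2$ to each of $\{1\}$, $\{2\}$ and $\{1,2\}$. Then
\[
\Phi_E(z)=1-2(1-z)+(1-z)^{3/2}=\tfrac12z+\tfrac38z^2+\tfrac1{16}z^3+\cdots,
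\]
so $M$ is unbounded. Part (i) also shows that, for $p\ge1/2$, the sum \eqref{HT} always lies in $[-1,1]$, although its terms may be exponentially large.

We now fix $y\in[0,1)$ and consider $n$ i.i.d.\ days, without covariates and with $O_i$ independent of $Y_i$. Let $R_n(\nu)$ be the minimax root mean squared error for estimating $\P(T\le y)$, over all laws of $Y$. Let $R_n^*(p)$ be the minimax root mean squared error for estimating $\mu(0)$ from $n$ independent draws from $\mu^p$, over all laws $\mu$ on $\Nb$.

A sequence of laws $\nu_j\in\N(p)$ on grids $\T_j$ is called \emph{regular} if the received fraction $|O|/|\T_j|$ tends to $p$ in probability. The main example is a \emph{stationary} outage law. This is a shift-invariant intensity on the finite subsets of $\mathbb Z$, with $\nu(B_0)=\lambda$, observed on $\{1,\dots,j\}$. The events $\{0\in O\}$ and $\{s\in O\}$ then have covariance $p^2(e^{\nu(B_0\cap B_s)}-1)$. It tends to zero by dominated convergence, so the sequence is regular.

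\begin{theorem}\label{exact}
Let $n\ge1$.
\begin{itemize}
\item[(i)] For every grid and every $\nu\in\N(p)$, $R_n(\nu)\le R_n^*(p)$.
\item[(ii)] For every regular sequence, $\lim_{j\to\infty}R_n(\nu_j)=R_n^*(p)$.
\item[(iii)] $c\,r(n)\le R_n^*(p)\le C\,r(n)$.
\end{itemize}
\end{theorem}

On long records, the minimax risk thus depends on a stationary outage law only through the fraction of readings received. This holds for the risk itself and at every sample size.

The exponent in (iii) is due to Polyanskiy, Suresh and Wu (2017), whose upper and lower bounds differ by a logarithmic factor. The conditional problem requires matching bounds and explicit weights, so we prove the estimates we need in the Appendix.

\subsection{Optimal rate for the conditional quantiles}

Let $\G_{i-1}$ be the $\sigma$-field generated by $(X_j,Y_j,O_j)_{j<i}$ and $X_i$. Fix $x$ and write $F_x(h)=\P(d(x,X_1)\le h)$. We use the following assumptions.
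\begin{itemize}
\item[(A1)] $K$ is measurable, $0<K_0\le K\le1$ on $[0,1]$, and $K=0$ elsewhere.
\item[(A2)] $O_i$ follows an outage law $\nu\in\N(p)$ and is independent of $\sigma(\G_{i-1},Y_i)$.
\item[(A3)] The $X_i$ have a common law, and $\P(T_i\le y\mid\G_{i-1})=F(y\mid X_i)$ for all $y$.
\item[(A4)] There are $C_0,\beta,c_0>0$ such that, for all $y\in[0,1]$ and all $x'$,
\begin{itemize}
\item[(i)] $|F(y\mid x')-F(y\mid x)|\le C_0\,d(x,x')^\beta$,
\item[(ii)] $(F(y\mid x)-\alpha)(y-q_\alpha(x))\ge c_0(y-q_\alpha(x))^2$.
\end{itemize}
\end{itemize}

\noindent\emph{Comments on the hypotheses.} Condition (A2) makes the outages, rather than the recorded maximum, independent of the load. Condition (A3) is the Markov-type condition of the ergodic literature. Condition (A4) concerns the peak only. No regularity is required of the curve $Y$, or of the way in which its other features depend on $X$.

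\begin{theorem}\label{upper}
Assume (A1)--(A4) and $m:=nF_x(h)\ge1$. Let $\Omega_n=\{K_n\ge K_0m/2\}$. Then
\[
\sup_{y\in[0,1]}\Bigl(\E\bigl[|\widehat F_n(y\mid x)-F(y\mid x)|^2\1_{\Omega_n}\bigr]\Bigr)^{1/2}
+\E\bigl[|\widehat q_{n,\alpha}(x)-q_\alpha(x)|\1_{\Omega_n}\bigr]\le C\bigl(h^\beta+r(m)\bigr).
\]
\end{theorem}

The dependence between days enters only through $\Omega_n$. Consider stationary ergodic data that satisfy the kernel, small-ball and bandwidth conditions of Chaouch and Khardani (2013). Their Lemma 5.4, taken from La\"ib and Louani (2010), states that $K_n/\E K_n\to1$ almost surely. Since $\E K_n\ge K_0m$, we get $\P(\Omega_n)\to1$, and both errors are $O_\P(h^\beta+r(nF_x(h)))$.

For independent covariates, Chebyshev's inequality gives $\P(\Omega_n^c)\le4/m\le Cr(m)$. A suitable bandwidth then gives $\E|\widehat q_{n,\alpha}(x)-q_\alpha(x)|\le C\rho_n(x)$, where
\[
\rho_n(x)=\inf_{h>0}\bigl\{h^\beta+r(nF_x(h))\bigr\}.
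\]
This rate cannot be improved, whatever the law of the covariate.

\begin{theorem}\label{lower}
Fix the law of $X$, and let $c_0\le3/4$. For every regular sequence $(\nu_j)$ and every $n$,
\[
\liminf_{j\to\infty}\ \inf_{\tilde q}\ \sup\ \E|\tilde q-q_\alpha(x)|\ge c\,\rho_n(x).
\]
Here $\tilde q$ ranges over all estimators based on $n$ i.i.d.\ days with outage law $\nu_j$. The supremum is over the conditional laws of $Y$ given $X$ that satisfy (A4).
\end{theorem}

For instance, suppose that $F_x(h)\asymp h^\tau$. The minimax rate is $n^{-\beta/(2\beta+\tau)}$ for $p\ge1/2$, as for complete data. For $p<1/2$ it is $(n^\gamma\sqrt{\log n})^{-\beta/(\beta+\gamma\tau)}$, where $\gamma=p/(2\pb)$.

\subsection{Unknown outage law}

Let $\T=\{1,\dots,D\}$. Call $\nu$ an \emph{interval law} if it charges only intervals. Its dependence on the starting time and on the duration is unrestricted. Suppose that we know only that $\nu$ is an interval law in $\N(p)$. Let $\hat\nu$ be a measurable minimizer of
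\begin{equation}\label{nuhat}
\max_{s,t\in\T}\Bigl|e^{-\nu'(B_s\cup B_t)}-\frac1n\sum_{i=1}^n\1\{s,t\in O_i\}\Bigr|
\end{equation}
over the compact set of interval laws $\nu'\in\N(p)$. Let $\check q_{n,\alpha}(x)$ be the estimator \eqref{est} computed with $\hat\nu$ in place of $\nu$. Put $\Lambda_n=1$ if $p>1/2$, and $\Lambda_n=(\log en)^5$ if $p<1/2$.

\begin{theorem}\label{unknown}
Under the assumptions of Theorem~\ref{upper}, if $\nu$ is an interval law and $p\ne1/2$, then
\[
\E\bigl[|\check q_{n,\alpha}(x)-q_\alpha(x)|\1_{\Omega_n}\bigr]
\le Ch^\beta+C\,r(m)\Bigl(1+\Lambda_n\sqrt{F_x(h)\log2D}\Bigr).
\]
\end{theorem}

Estimating the outage law therefore leaves the rate unchanged whenever $\Lambda_n^2F_x(h)\log2D$ is bounded. We do not know whether a similar result holds for unknown outages of arbitrary shape.

\subsection{Application to predictive intervals}

Suppose that $F(\cdot\mid x)$ is Lipschitz on $\R$, that the assumptions hold at the levels $\alpha/2$ and $1-\alpha/2$, and that $\P(\Omega_n)\to1$. By Theorem~\ref{upper}, the law $F(\cdot\mid x)$ gives mass $1-\alpha+O_\P(h^\beta+r(m))$ to the interval $[\widehat q_{n,\alpha/2}(x),\widehat q_{n,1-\alpha/2}(x)]$. Without covariates there is also an explicit band.

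\begin{corollary}\label{band}
Let the days be i.i.d., assume (A2) with $p>1/2$, and put $\widehat F_n(y)=n^{-1}\sum_iW_i(y)$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{y\in[0,1]}|\widehat F_n(y)-\P(T\le y)|\le\varepsilon_n:=\frac1{\sqrt n}\left(\frac{\sqrt{\pi/2}}{2p-1}+\sqrt{2\log(1/\delta)}\right).
\]
\end{corollary}

On this event, every interval $(l,u]$ with $\widehat F_n(u)-\widehat F_n(l)\ge1-\alpha+2\varepsilon_n$ contains a new peak with probability at least $1-\alpha$.

\begin{remark}
The grid may be countably infinite, for example the rational times of a continuous curve, with $T=\sup Y$. By Theorem~\ref{red}(ii), one can define $Q_E$ as the monotone limit of $Q_{E'}$ over finite sets $E'\uparrow E$. The three assertions of Theorem~\ref{red} pass to the limit. Theorem~\ref{exact}(i), Theorem~\ref{upper} and Corollary~\ref{band} then hold with the same proofs.
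\end{remark}

\section{Peak load with interrupted smart meter transmissions}\label{S4}

\paragraph{A single interruption.} In Chaouch and Khardani (2013), $O=\{1,\dots,t_c\}$. Put $\bar G(s)=\P(t_c\ge s)$ and $p=\bar G(D)$. This is the interval law that gives intensity $\log(\bar G(s-1)/\bar G(s))$ to $\{s,\dots,D\}$. The sum \eqref{HT} reduces to $1-\1\{\tau_y\le t_c\}/\bar G(\tau_y)$, where $\tau_y=\min E(y)$, and to $1$ if $E(y)$ is empty. So the usual censoring weight applies to the time of the first exceedance.

\paragraph{Repeated interruptions.} For an interval law and $s_1<\dots<s_k$, an outage that contains $s_k$ and an earlier $s_i$ also contains $s_{k-1}$. Hence
\begin{equation}\label{chain}
\nu(B_{\{s_1,\dots,s_k\}})=\nu(B_{s_1})+\sum_{i=2}^k\nu(B_{s_i}\setminus B_{s_{i-1}}).
\end{equation}
Grouping the terms of \eqref{Phi} by the largest element of $S$ gives $\Phi_E(z)=1+\sum_{t\in E}V_t$, where
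\[
V_t=-(1-z)^{\nu(B_t)/\lambda}-\sum_{s\in E,\ s<t}V_s\,(1-z)^{\nu(B_t\setminus B_s)/\lambda}.
\]
Thus \eqref{HT} can be evaluated in $O(D^2)$ operations.

The standard model of bursty transmission is a stationary two-state Markov chain, with $\P(s\in O)=p$ and $\P(s+k\in O\mid s\in O)=p+\pb\varrho^k$ for some $0\le\varrho<1$. It is an interval law, as is known from the theory of infinitely divisible renewal sequences (Kingman, 1972). Indeed, $u_k=\log(1+\pb\varrho^k/p)$ is convex and decays geometrically. Give intensity $u_{l-1}-2u_l+u_{l+1}\ge0$ to each interval of $l$ points. Then $\nu(B_s\cap B_{s+k})=u_k$, and \eqref{incl} and \eqref{chain} reproduce the inclusion probabilities of the chain.

As an illustration, take one reading per minute ($D=1440$), $p=0.6$, and gaps that last ten minutes on average. A complete day has probability below $10^{-43}$. A run of $k$ losses has probability $0.4\,(0.9)^{k-1}$. So if readings are discarded until the losses are independent, at most about a tenth of them can be kept, and the dimension-free exponent for independent erasures is then about $1/18$. By contrast, the average of \eqref{HT} is unbiased and has standard deviation at most $n^{-1/2}$, for every law of the load curve.

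\paragraph{Several meters or several lifetimes.} The elements of $\T$ may be pairs (household, time), with outages that affect one meter, one street or the whole network. The same argument applies to lifetimes $T^1,\dots,T^D$ that are right-censored by an independent vector $(C^1,\dots,C^D)$ of known law. Suppose that this vector is the componentwise minimum of the points of a Poisson process. This includes independent censoring times, a common censoring time and common shocks. Suppose also that $\P(C^j\ge t_j)\ge p$ for each $j$. Take
\[
E=\{(j,T^j):T^j\le t_j\},\qquad O=\{(j,u):u\le C^j\}.
\]
The set $E\cap O$ is observed, and Theorem~\ref{red} involves only the traces of the outages on the finite set $E$. Hence $\P(T^1>t_1,\dots,T^D>t_D)$ can be estimated with error at most $R_n^*(p)$ in every dimension.

\paragraph{A marginal condition is not enough.} Suppose that exactly one of the $D$ readings, chosen uniformly, is lost. Each reading is then received with probability $1-1/D$. Let $Y=\1_E$, with $E$ uniform either on the sets of even cardinality or on those of odd cardinality. The observations have the same law in both cases, whereas $\P(T=0)$ is $2^{1-D}$ in the first and $0$ in the second. Some structure in the losses is therefore necessary even for consistency.

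\section{Proofs of main results}\label{S5}

Let $\mathcal A$ be a finite set with weights $w_a\ge0$. A \emph{system} is a finite list $\B=(B^1,\dots,B^l)$ of subsets of $\mathcal A$, possibly empty, with $w(B^j)\le1$ for each $j$. For $z\in[0,1)$, let $\omega\subset\mathcal A$ contain each $a$ independently with probability $x_a=1-(1-z)^{w_a}$. We say that $\omega$ \emph{covers} if it meets every $B^j$. By inclusion--exclusion, this event has probability
\[
\Phi_\B(z)=\sum_{J\subset\{1,\dots,l\}}(-1)^{|J|}(1-z)^{w(\bigcup_{j\in J}B^j)},
\]
which extends analytically to $|z|<1$. For $w=\nu/\lambda$ and $\B=(B_s)_{s\in E}$ we recover $\Phi_E$.

Removing a set $V\subset\mathcal A$ from every member of a system gives another system $\B\setminus V$. By independence,
\begin{equation}\label{avoid}
\P(\omega\cap V=\emptyset\text{ and }\omega\text{ covers})=(1-z)^{w(V)}\,\Phi_{\B\setminus V}(z).
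\end{equation}
Let $\Pi_a$ be the probability that $\omega$ does not cover but $\omega\cup\{a\}$ does. The covering probability is affine in $x_a$, with slope $\Pi_a/(1-x_a)$; this is the formula of Russo (1981). The chain rule gives
\begin{equation}\label{russo}
\Phi_\B'(z)=\frac1{1-z}\sum_aw_a\Pi_a,\qquad
\frac{\partial\Phi_\B(z)}{\partial w_a}=\Pi_a\log\frac1{1-z}.
\end{equation}

Call a power series \emph{positive} if all its coefficients are nonnegative. Sums and products of positive series are positive, and $(1-z)^{-b}$ is positive for $b\ge0$. The next lemma is the key step. It splits an event according to the first unsatisfied constraint, a device familiar from the switching lemma of H\aa stad (1986).

\begin{lemma}\label{pos}
For every system $\B$, the series $\Phi_\B$ is positive.
\end{lemma}

\begin{proof}
We use induction on $l$. For $l=0$ we have $\Phi_\B=1$. Let $l\ge1$, so that $\Phi_\B(0)=0$.

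Split the event that defines $\Pi_a$ according to the first index $j$ with $\omega\cap B^j=\emptyset$. The $j$th piece is empty unless $a\in B^j$. If $a\in B^j$, it is the event that $\omega$ avoids $B^j$, meets every $B^i$ with $i<j$, and meets every $B^i$ with $i>j$ and $a\notin B^i$.

Let $\B_{j,a}$ be the list of the sets $B^i\setminus B^j$ for these indices $i$. It is a system with at most $l-1$ members. By \eqref{avoid} and \eqref{russo},
\[
\Phi_\B'(z)=\sum_{j=1}^l\sum_{a\in B^j}w_a\,(1-z)^{-(1-w(B^j))}\,\Phi_{\B_{j,a}}(z).
\]
Since $w(B^j)\le1$, the induction hypothesis shows that every term is positive. Integrating from $0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{red}]
(i) The coefficients are nonnegative by Lemma~\ref{pos}. Their sum is at most $1$, because $\Phi_E(z)$ is a probability for $z\in[0,1)$. Also $\Phi_E(0)=\sum_{S\subset E}(-1)^{|S|}=\1\{E=\emptyset\}$.

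(ii) It suffices to treat $E'=E\cup\{t\}$. With $\B=(B_s)_{s\in E}$, \eqref{avoid} gives
\[
\frac{\Phi_E(z)-\Phi_{E'}(z)}{1-z}=(1-z)^{-(1-w(B_t))}\,\Phi_{\B\setminus B_t}(z).
\]
The right side is positive. The $k$th coefficient of the left side is $\sum_{j\le k}(Q_E(j)-Q_{E'}(j))$.

(iii) By \eqref{incl}, $\P(S\subset O)=p^{w(B_S)}$. Hence, for $z\in[0,1)$,
\[
\E z^N=\E\,\Phi_{E\cap O}(z)=\sum_{S\subset E}(-1)^{|S|}\bigl(p(1-z)\bigr)^{w(B_S)}=\Phi_E(\pb+pz).
\]
This is the generating function of $(Q_E)^p$, and it determines a law on $\Nb$.
\end{proof}

The next two lemmas concern binomial thinning only. They are proved in the Appendix.

\begin{lemma}\label{weights}
For $m\ge1$,
\[
\sup_{j\in\Nb}\bigl|\E\,g_m(\mathrm{Bin}(j,p))-\1\{j=0\}\bigr|\le Cr(m),\qquad
\sup_k|g_m(k)|\le C\sqrt m\,r(m).
\]
The first supremum is $0$ if $p\ge1/2$. If $p\ne1/2$, then also $\sum_k(k+1)^2|g_m(k)|\le C\Lambda_m\sqrt m\,r(m)$.
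\end{lemma}

\begin{lemma}\label{two}
For $m\ge1$ there are laws $\mu_0,\mu_1$ on $\{0,1,\dots\}$ with $\mu_1(0)-\mu_0(0)\ge c\,r(m)$ and $\chi^2(\mu_1^p\,\|\,\mu_0^p)\le1/(4m)$.
\end{lemma}

The lower bounds use the following reduction in the opposite direction.

\begin{lemma}\label{sim}
Let $(\nu_j)$ be regular and let $M$ have law $\mu$. Let $E$ be the set of values of $M$ independent uniform points of $\T_j$, with $E=\T_j$ if $M=\infty$. There are Markov kernels, not depending on $\mu$, that map $\mu^p$ to a law whose total variation distance from the law of $(O,E\cap O)$ tends to $0$ as $j\to\infty$.
\end{lemma}

\begin{proof}
Given $N$, draw $O$ independently from the outage law. Return $O$ together with the set of values of $N$ independent uniform points of $O$. If $N=\infty$ or $O=\emptyset$, return $(O,O)$.

Put $P_j=|O|/|\T_j|$. In the true experiment, given $O$ and $M<\infty$, the number of points that fall in $O$ is $\mathrm{Bin}(M,P_j)$. These points are independent and uniform on $O$. Couple this number with $\mathrm{Bin}(M,p)$. The distance is then at most $\E[\min(1,M|P_j-p|)\1\{M<\infty\}]$, which tends to $0$.
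\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
We may restrict attention to estimators with values in $[0,1]$. By Jensen's inequality, randomization does not reduce either minimax risk.

(i) For each day, draw $N_i$ from $Q_{E_i(y)\cap O_i}$. By Theorem~\ref{red}, the $N_i$ are i.i.d.\ with law $\mu^p$, where $\mu=\E\,Q_{E(y)}$ and $\mu(0)=\P(T\le y)$. Any estimator for the thinning problem can be applied to them.

(ii) Let $R=\liminf_jR_n(\nu_j)$. Along a subsequence, choose estimators whose maximal errors tend to $R$. Apply the kernels of Lemma~\ref{sim} to $N_1,\dots,N_n$, and read the outputs as censored versions of the curves $Y=\1_E$. For these curves $\P(T\le y)=\mu(0)$. Apply the chosen estimators and average over the simulation.

This gives functions $t_j:\Nb^n\to[0,1]$ with $\limsup_j\E(t_j-\mu(0))^2\le R^2$ for every $\mu$. Since $\Nb^n$ is countable, a further subsequence converges pointwise. By dominated convergence, its limit has mean squared error at most $R^2$ for every $\mu$. Thus $R_n^*(p)\le R$, and (i) gives the claim.

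(iii) By Lemma~\ref{weights}, $n^{-1}\sum_ig_n(N_i)$ has bias and standard deviation at most $Cr(n)$. For the lower bound, take $m=n$ in Lemma~\ref{two}. The two product laws have $\chi^2$-divergence at most $e^{1/4}-1$, so their total variation distance is below $1/3$. Le Cam's two-point bound gives $R_n^*(p)\ge c\,r(n)$.
\end{proof}

\begin{lemma}\label{quant}
Assume (A4)(ii), and let $\hat q$ be obtained from a bounded measurable random function $\widehat F$ as in \eqref{est}. Suppose that on an event $\Omega$,
\[
|\widehat F(y)-F(y\mid x)|\le e(y)+U\qquad\text{for all }y\in[0,1],
\]
where $e,U\ge0$ and $\E\,e(y)^2\le\varepsilon^2$. Then $\E[|\hat q-q_\alpha(x)|\1_\Omega]\le C(\varepsilon+\E U)$.
\end{lemma}

\begin{proof}
Write $q=q_\alpha(x)$ and $\xi=|\hat q-q|$. Let $J(s)$ be the integral of $e$ over $[q-s,q+s]\cap[0,1]$, so that $\E J(s)^2\le4s^2\varepsilon^2$.

By definition $\int_q^{\hat q}(\widehat F-\alpha)\le0$, while (A4)(ii) gives $\int_q^{\hat q}(F(\cdot\mid x)-\alpha)\ge c_0\xi^2/2$. Hence $c_0\xi^2/2\le J(\xi)+\xi U$ on $\Omega$. So either $\xi\le4U/c_0$ or $J(\xi)\ge c_0\xi^2/4$.

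In the second case, $2^{j-1}\varepsilon<\xi\le2^j\varepsilon$ implies $J(2^j\varepsilon)\ge c_04^j\varepsilon^2/16$. By Markov's inequality, this has probability at most $C4^{-j}$. Therefore
\[
\E[\xi\1_\Omega]\le\frac{4\,\E U}{c_0}+\varepsilon+C\varepsilon\sum_{j\ge1}2^{j}4^{-j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Fix $y$ and a deterministic $m'\in\{1,2,4,\dots\}$. By (A2) and Theorem~\ref{red}(iii),
\[
\E[W_{i,m'}(y)\mid\G_{i-1},Y_i]=\sum_{j\in\Nb}Q_{E_i(y)}(j)\,\E\,g_{m'}(\mathrm{Bin}(j,p)).
\]
Since $Q_{E_i(y)}$ is a probability law, Lemma~\ref{weights} shows that this is within $Cr(m')$ of $Q_{E_i(y)}(0)=\1\{T_i\le y\}$. By (A3) and (A4)(i), on $\{\Delta_i>0\}$,
\[
\bigl|\E[W_{i,m'}(y)\mid\G_{i-1}]-F(y\mid x)\bigr|\le C_0h^\beta+Cr(m').
\]
Put
\[
Z_{m'}(y)=\sum_{i=1}^n\Delta_i\bigl(W_{i,m'}(y)-\E[W_{i,m'}(y)\mid\G_{i-1}]\bigr).
\]
This is a sum of martingale differences. Theorem~\ref{red}(i) and Lemma~\ref{weights} give $|W_{i,m'}|\le C\sqrt{m'}\,r(m')$. As $\sum_i\E\Delta_i^2\le m$, we obtain $\E Z_{m'}(y)^2\le Cmm'r(m')^2$.

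Let $\kappa=K_0/2\le1/2$. On $\Omega_n$ we have $\hat m\ge\kappa m$ and $K_n\ge\kappa\hat m$. Moreover $r(m')\le Cr(m)$ whenever $m'\ge\kappa m$. Consequently,
\[
|\widehat F_n(y\mid x)-F(y\mid x)|\1_{\Omega_n}\le C_0h^\beta+Cr(m)+\sum_{m'\ge\kappa m}\frac{|Z_{m'}(y)|}{\kappa m'},
\]
where $m'$ runs over powers of two. The $L^2$ norm of the last sum is at most $Cr(m)\sum_{m'\ge\kappa m}\sqrt{m/m'}\le Cr(m)$. This proves the bound for $\widehat F_n$. The bound for the quantile follows from Lemma~\ref{quant} with $U=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Fix $h>0$, let $m=\max(1,nF_x(h))$, and take $\mu_0,\mu_1$ from Lemma~\ref{two}. Put $\delta=\mu_1(0)-\mu_0(0)$ and $\zeta=\min(\alpha,1-\alpha)/2$. We compare the hypotheses $b\equiv0$ and
\[
b(x')=\min(1,C_0h^\beta/\delta)\,\bigl(1-(d(x,x')/h)^\beta\bigr)_+ .
\]
Given $X=x'$, with probability $1-\zeta$ the curve is constant, at a level uniform on $[0,1]$. With probability $\zeta$ it is $\1_E$, where $E$ is built as in Lemma~\ref{sim} from the law $\mu_0+b(x')(\mu_1-\mu_0)$. For $y\in[0,1)$,
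\[
F(y\mid x')=(1-\zeta)y+\zeta\bigl(\mu_0(0)+\delta b(x')\bigr).
\]
Both hypotheses satisfy (A4), because $1-\zeta\ge3/4$ and $\zeta<\alpha<1-\zeta$. Their quantiles at $x$ differ by at least $\zeta\min(\delta,C_0h^\beta)$.

Consider the reduced experiment that reveals $X$, the type of the day, and either the constant level or the thinned count $N$. For one day, the $\chi^2$-divergence between the hypotheses is
\[
\zeta\,\E[b(X)^2]\,\chi^2(\mu_1^p\|\mu_0^p)\le\frac{F_x(h)}{4m}\le\frac1{4n}.
\]
For $n$ days the total variation distance is thus below $1/3$. By Lemma~\ref{sim}, applied to $\mu_0$ and $\mu_1$, the distance between the laws of the actual data is at most $1/2$ for large $j$. Le Cam's bound shows that the limit inferior in the theorem is at least $c\min\{h^\beta,r(nF_x(h))\}$.

Let $h_*=\inf\{h:h^\beta\ge r(nF_x(h))\}\in(0,1]$. For $h>h_*$ we have $h^\beta+r(nF_x(h))\le2h^\beta$, so $\rho_n(x)\le2h_*^\beta$. At $h=h_*/2$ the minimum above equals $2^{-\beta}h_*^\beta$, which proves the theorem.
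\end{proof}

Theorem~\ref{unknown} rests on a stability property of the effective size that is uniform in $E$.

\begin{lemma}\label{stab}
Let $\nu,\nu'\in\N(p)$ be interval laws, with corresponding laws $Q_E$ and $Q_E'$. Put $\eta=\lambda^{-1}\max_{s,t}|(\nu'-\nu)(B_s\cap B_t)|$. Then $|Q'_E(k)-Q_E(k)|\le4\eta(k+1)^2$ for all $E$ and $k$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set of intervals, and put $v=(\nu'-\nu)/\lambda$. For $u\in[0,1]$, let $\Phi^u$ be the function $\Phi_E$ for the weights $w=\nu/\lambda+uv$. These weights satisfy $w(B_s)\le1$.

For $s\le t$ in $E$, let $\Gamma_{s,t}(z)$ be the probability that $s$ and $t$ are the first and last points of $E$ that lie in no interval of $\omega$. On this event, $\omega\cup\{a\}$ covers exactly when the interval $a$ contains both $s$ and $t$. So \eqref{russo} gives
\begin{equation}\label{du}
\frac{\partial_u\Phi^u(z)}{(1-z)^2}=\log\frac1{1-z}\ \sum_{s\le t}v(B_s\cap B_t)\,\frac{\Gamma_{s,t}(z)}{(1-z)^2}.
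\end{equation}

The event in question says that $\omega$ avoids $B_s\cup B_t$ and meets $B_e$ for each $e\in E\setminus[s,t]$. Since $w(B_s\cup B_t)\le2$, the series $\Gamma_{s,t}/(1-z)^2$ is positive by \eqref{avoid} and Lemma~\ref{pos}. The sum of these series is $(1-\Phi^u)/(1-z)^2$. Its $k$th coefficient is at most $k+1$, because the coefficients of $(1-\Phi^u)/(1-z)$ are tail probabilities.

The coefficients of the logarithm lie in $[0,1]$. Hence the $k$th coefficient of \eqref{du} is at most $\eta(k+1)^2$ in absolute value. Multiply by $(1-z)^2$ and integrate over $u$. Differentiation in $u$ commutes with taking coefficients, since \eqref{Phi} is a finite sum of powers of $1-z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{unknown}]
Let $\epsilon$ be the value of \eqref{nuhat} at $\nu'=\nu$. The $O_i$ are i.i.d.\ by (A2), so Hoeffding's inequality and a union bound give $\E\epsilon^2\le C\log(2D)/n$.

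By minimality, $e^{-\hat\nu(B_s\cup B_t)}$ and $e^{-\nu(B_s\cup B_t)}$ differ by at most $2\epsilon$. Both are at least $p^2$, so $|(\hat\nu-\nu)(B_s\cup B_t)|\le2\epsilon/p^2$ for all $s,t$, including $s=t$. Thus Lemma~\ref{stab} applies with $\eta\le6\epsilon/(\lambda p^2)$.

By Lemma~\ref{weights} and $\hat m\le2n$, replacing $\nu$ by $\hat\nu$ changes each $W_{i,\hat m}(y)$ by at most $C\epsilon\Lambda_n\sqrt{\hat m}\,r(\hat m)$. On $\Omega_n$, it therefore changes $\widehat F_n(y\mid x)$ by at most
\[
U=C\epsilon\Lambda_n\sqrt{\hat m}\,r(m),
\]
uniformly in $y$. Now $\E\hat m\le1+2\E K_n\le3m$. The Cauchy--Schwarz inequality gives $\E U\le C\Lambda_nr(m)\sqrt{F_x(h)\log2D}$. We conclude by Theorem~\ref{upper} and Lemma~\ref{quant}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{band}]
Let $H_{i,k}(y)=\sum_{j\le k}Q_{E_i(y)\cap O_i}(j)$. By Theorem~\ref{red}(i) and (ii), this is a distribution function on $[0,1]$. With $g(k)=(-\pb/p)^k$, summation by parts gives
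\[
W_i(y)=\sum_{k\ge0}\bigl(g(k)-g(k+1)\bigr)H_{i,k}(y),\qquad\sum_{k\ge0}|g(k)-g(k+1)|=\frac1{2p-1}.
\]
Draw one point from each $H_{i,k}$, $i\le n$. These points are i.i.d., and $n^{-1}\sum_iH_{i,k}$ is the conditional expectation of their empirical distribution function given the data. By Massart (1990), the uniform error of an empirical distribution function exceeds $t$ with probability at most $2e^{-2nt^2}$. Jensen's inequality then gives
\[
\E\sup_y\Bigl|\frac1n\sum_iH_{i,k}(y)-\E H_{1,k}(y)\Bigr|\le\sqrt{\frac{\pi}{2n}} .
\]
We have $\E W_i(y)=\P(T\le y)$, by Theorem~\ref{red} and Lemma~\ref{weights}. So the supremum in the corollary has mean at most $\sqrt{\pi/(2n)}/(2p-1)$. Since $|W_i|\le1$, changing one day changes this supremum by at most $2/n$. The bounded differences inequality completes the proof.
\end{proof}

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

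\subsection*{Intermediate results for the upper bounds}

We use classical facts on the functions $\ell_k(u)=e^{-u/2}L_k(u)$ (Szeg\H o, 1975, Chapter V). They are orthonormal in $L^2(0,\infty)$. They satisfy $\mathcal L\ell_k=(k+\frac12)\ell_k$, where $\mathcal Lf=-(uf')'+uf/4$. The formula $L_k(u)=\sum_i\binom ki(-u)^i/i!$ gives
\begin{equation}\label{lag}
\sum_{k=0}^j\binom jkp^k\pb^{\,j-k}L_k(u/p)=L_j(u),\qquad
\int_0^\infty e^{-i\tau u}\ell_k(u)\,du=\frac{(-1)^ke^{-2ik\arctan2\tau}}{1/2+i\tau}.
\end{equation}

\begin{lemma}\label{osc}
Let $v$ be a real Schwartz function with $\int_\R v=0$. There is a constant $C_v$ such that, for all $A\ge1$ and $k\ge0$,
\[
\Bigl|\int_0^\infty v(u-A)\ell_k(u)\,du\Bigr|\le C_v\min\bigl\{A^{-1/2},\ A^4(k+1)^{-4}\bigr\}.
\]
\end{lemma}

\begin{proof}
The operator $\mathcal L$ is symmetric on restrictions of Schwartz functions to $[0,\infty)$, because the boundary terms carry a factor $u$. The coefficients of $\mathcal L^4$ are polynomials of degree at most $4$, so $\|\mathcal L^4v(\cdot-A)\|_2\le C_vA^4$. The second bound follows from the eigenvalue equation and the Cauchy--Schwarz inequality.

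For the first bound, Parseval's formula and \eqref{lag} express the integral as $(-1)^k(2\pi)^{-1}\int_\R ae^{i\varphi}$, where
\[
a(\tau)=\frac{\overline{\hat v(\tau)}}{1/2+i\tau},\qquad\varphi(\tau)=A\tau-2k\arctan2\tau .
\]
By symmetry it suffices to treat $\tau>0$. The function $a$ is Schwartz and $a(0)=0$. So on $I_j=[2^j,2^{j+1}]$, $j\in\mathbb Z$, we have $\sup|a|+\int|a'|\le C_v2^{-|j|}$.

The derivative $\varphi'=A-4k/(1+4\tau^2)$ is monotone. Hence $I_j$ splits into at most two intervals, one with $\varphi'\ge A/2$ and one with $4k/(1+4\tau^2)>A/2$. On the latter,
\[
\varphi''(\tau)=\frac{8\tau}{1+4\tau^2}\cdot\frac{4k}{1+4\tau^2}\ge cA2^{-|j|}.
\]
Van der Corput's lemma (Stein, 1993, Section VIII.1.2) bounds an integral of $ae^{i\varphi}$ over an interval by $Cb^{-1/l}(\sup|a|+\int|a'|)$ when $|\varphi^{(l)}|\ge b$ there, provided that $l=2$, or $l=1$ and $\varphi'$ is monotone. Therefore $|\int_{I_j}ae^{i\varphi}|\le C_vA^{-1/2}2^{-|j|/2}$. Summing over $j$ proves the lemma.
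\end{proof}

\begin{proof}[Proof of Lemma~\ref{weights}]
For $j=\infty$ the bias is zero. If $p\ge1/2$, then $|g_m|\le1$ and $\E\,g_m(\mathrm{Bin}(j,p))=(\pb-\pb)^j=\1\{j=0\}$. If $p>1/2$, the weights also decay geometrically, which gives the last assertion.

Let $p<1/2$. By \eqref{chi}, the functions
\[
v_1(u)=e^{-u/2}(1-\chi(u)),\qquad v_2(u)=p\,\chi(pu)e^{\theta pu}
\]
are Schwartz and have integral zero. From \eqref{g}, \eqref{lag} and $\int_0^\infty e^{-u}L_j(u)\,du=\1\{j=0\}$, we get
\[
\1\{j=0\}-\E\,g_m(\mathrm{Bin}(j,p))=e^{-A/2}\int_0^\infty v_1(u-A)\ell_j(u)\,du .
\]
A change of variable in \eqref{g}, using $\theta p=1/2-p$, gives
\[
g_m(k)=e^{\theta A}\int_0^\infty v_2(u-A/p)\ell_k(u)\,du .
\]
By the choice of $A$,
\[
A\asymp\log em,\qquad e^{-A/2}A^{-1/2}\asymp r(m),\qquad e^{\theta A}A^{-1/2}\asymp\sqrt m\,r(m).
\]
The first bound of Lemma~\ref{osc} now yields the first two assertions. Its second bound yields
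\[
\sum_k(k+1)^2|g_m(k)|\le Ce^{\theta A}A^4\le CA^{9/2}\sqrt m\,r(m).\qedhere
\]
\end{proof}

\subsection*{Intermediate results for the lower bounds}

\begin{proof}[Proof of Lemma~\ref{two}]
For $p\ge1/2$, take laws on $\{0,1\}$ with $\mu_0(0)=1/2$ and $\mu_1(0)=1/2+1/(4\sqrt m)$. Their divergence is $1/(4m)$, and thinning does not increase it.

For $p<1/2$ we adapt the construction of Polyanskiy, Suresh and Wu (2017), which perturbs a geometric law by the coefficients of a bounded analytic function. Take $A$ as in \eqref{g}, put $\rho=1-1/A\ge1/2$, and define
\[
\Psi(z)=(1-z)\exp\Bigl(\frac A2-\frac A{1-\rho z}\Bigr)=\sum_k\psi_kz^k .
\]
For $|z|<1/\rho$ we have $\operatorname{Re}(1-\rho z)^{-1}>1/2$, so $|\Psi(z)|\le3$. Parseval's formula gives $\sum\psi_k^2\rho^{-2k}\le9$. Hence $\sum|\psi_k|\le3(1-\rho^2)^{-1/2}\le3\sqrt A$. Also $\sum\psi_k=0$ and $\psi_0=e^{-A/2}$.

For a constant $c_1\in(0,1/6]$, set $\delta_k=c_1\psi_k/\sqrt A$ and
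\[
\mu_0(k)=\Bigl(1-\sum_j|\delta_j|\Bigr)(1-\rho)\rho^k+|\delta_k|,\qquad\mu_1(k)=\mu_0(k)+\delta_k .
\]
These are probability laws, and $\mu_1(0)-\mu_0(0)=c_1e^{-A/2}A^{-1/2}\asymp c_1r(m)$.

Thinning maps the geometric law with ratio $\rho$ to the one with ratio $\sigma=\rho p/(1-\rho\pb)$, and $1-\sigma\ge1/A$. Since $\sum|\delta_j|\le1/2$, it follows that $\mu_0^p(k)\ge\sigma^k/(2A)$.

Write $\Psi(\pb+pz)=\sum\tilde\psi_kz^k$. For $|z|<1/\sigma$ we have $|\pb+pz|<1/\rho$ and
\[
1-\rho(\pb+pz)=(p+\pb/A)(1-\sigma z).
\]
Therefore, on this disc,
\[
|\Psi(\pb+pz)|\le3\exp\Bigl(\frac A2-\frac A{2(p+\pb/A)}\Bigr)\le3\exp\Bigl(-\frac{A\pb}{2p}+\frac{\pb}{2p^2}\Bigr)\le\frac C{\sqrt m}.
\]
A second application of Parseval's formula gives
\[
\chi^2(\mu_1^p\|\mu_0^p)=\frac{c_1^2}A\sum_k\frac{\tilde\psi_k^2}{\mu_0^p(k)}\le2c_1^2\sum_k\tilde\psi_k^2\sigma^{-2k}\le\frac{Cc_1^2}m .
\]
It remains to choose $c_1$ small enough, depending only on $p$.
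\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Adler, I. and Ross, S. M. (2001). The coupon subset collection problem. \emph{J. Appl. Probab.} 38, 737--746.
\item Aldous, D. J. (2022). Covering a compact space by fixed-radius or growing random balls. \emph{ALEA} 19, 755--767.
\item Bastian, P. and Kutta, T. (2026). Simultaneous inference for partially observed functional time series. arXiv:2606.31269.
\item Carbonez, A., Gy\"orfi, L. and van der Meulen, E. C. (1995). Partitioning-estimates of a regression function under random censoring. \emph{Statist. Decisions} 13, 21--37.
\item Chaouch, M. and Khardani, S. (2013). Kernel-smoothed conditional quantiles of randomly censored functional stationary ergodic data. arXiv:1304.4304.
\item Dabrowska, D. M. (1988). Kaplan--Meier estimate on the plane. \emph{Ann. Statist.} 16, 1475--1489.
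\item De, A., O'Donnell, R. and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.
\item Dvir, Z., Rao, A., Wigderson, A. and Yehudayoff, A. (2012). Restriction access. \emph{Proc. ITCS 2012}, 19--33.
\item Falgas-Ravry, V., Larsson, J. and Markstr\"om, K. (2020). Speed and concentration of the covering time for structured coupon collectors. \emph{Adv. Appl. Probab.} 52. arXiv:1601.04455.
\item Ferraty, F. and Vieu, P. (2006). \emph{Nonparametric Functional Data Analysis}. Springer.
\item H\aa stad, J. (1986). Almost optimal lower bounds for small depth circuits. \emph{Proc. STOC 1986}, 6--20.
\item Kingman, J. F. C. (1972). \emph{Regenerative Phenomena}. Wiley.
\item Kneip, A. and Liebl, D. (2020). On the optimal reconstruction of partially observed functional data. \emph{Ann. Statist.} 48, 1692--1717.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
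\item Kraus, D. (2015). Components and completion of partially observed functional data. \emph{J. R. Stat. Soc. B} 77, 777--801.
\item La\"ib, N. and Louani, D. (2010). Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties. \emph{J. Multivariate Anal.} 101, 2266--2281.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\item Matheron, G. (1975). \emph{Random Sets and Integral Geometry}. Wiley.
\item Mladenovi\'c, P. and Piterbarg, V. (2006). On asymptotic distribution of maxima of complete and incomplete samples from stationary sequences. \emph{Stochastic Process. Appl.} 116, 1977--1991.
\item Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. \emph{Proc. FOCS 2013}, 110--116.
\item Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proc. COLT 2017}. arXiv:1702.05574.
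\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Russo, L. (1981). On the critical percolation probabilities. \emph{Z. Wahrsch. Verw. Gebiete} 56, 229--237.
\item Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.
\item Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Zheng, S. and Tan, Z. (2023). On the maxima of nonstationary random fields subject to missing observations. arXiv:2306.13857.
\end{list}}

\end{document}
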